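\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}

\newcommand{\T}{^\top}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\V}{\mathcal V}
\newcommand{\Tl}{T^{(\lambda)}}
\newcommand{\mh}{{\hat m}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ETD}{ETD($\lambda$, $\beta$)}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Emphatic Temporal Difference Learning under Mixing:\\ The Critical Decay Rate and Horizon-Free Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
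\maketitle

\begin{abstract}
We study off-policy evaluation with \ETD, the emphatic temporal difference algorithm whose importance-sampling trace decays at rate $\beta$. For arbitrary behavior policies, the known contraction and bias guarantees need $\beta\ge\gamma^2$, so the memory $1/(1-\beta)$ of the trace must grow with the horizon $1/(1-\gamma)$. We show that a constant feature removes this requirement. If the target policy mixes in $\tau$ steps, the memory that is necessary and sufficient in the worst case is, up to absolute constants,
\[
\min\{\,1/(1-\gamma),\ \tau+(1-\lambda)\tau^2\,\}.
\]
With memory of order $\tau+(1-\lambda)\tau^2$, the bias, measured up to an additive constant, is within a factor $O(1+(1-\lambda)\tau)$ of the best approximation. This holds for every behavior policy and every discount factor, and in the average-reward case $\gamma=1$. We determine the critical decay rate exactly for two classes of chains, quantify how much policy mismatch is compatible with finite variance, and prove almost sure convergence in the enlarged range of $\beta$.
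\end{abstract}

\section{Introduction}

A basic task in Reinforcement Learning is to estimate the value function of a \emph{target} policy from observed transitions. In large problems the estimate is usually a linear combination of features, fitted by a temporal difference (TD) method. When the transitions come from a different \emph{behavior} policy, TD can diverge \citep{baird}, and its fixed point can be arbitrarily poor \citep{kolter}.

Emphatic TD (ETD; \citealt{sutton}) restores stability by weighting each update with a decaying trace of importance-sampling ratios. \citet{hallak} made the decay rate $\beta$ a free parameter. Their main theorem states that for $\lambda=0$ the projected Bellman operator is a $\sqrt q$-contraction whenever
\begin{equation}\label{eq:q}
q\doteq\frac{\gamma^2}{\beta}(1-\kappa)<1,
\end{equation}
where $\kappa\in(0,1-\beta]$ measures how close the two policies are. The bias is then at most $(1-q)^{-1/2}$ times the best approximation error.

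Condition \eqref{eq:q} becomes restrictive at long horizons. Since $\kappa$ can be arbitrarily small, it covers all behavior policies only if $\beta\ge\gamma^2$. As $\gamma\to1$ this forces full importance sampling, with its high variance, and the bias bound diverges as well. At $\gamma=1$ the condition never holds.

In this paper we show that the \emph{mixing time of the target policy} can take the place of the horizon. The only requirement on the features is that they span the constant function, which can always be arranged by adding one feature. Our contributions are as follows.
\begin{itemize}
\item We replace \eqref{eq:q} by a weaker condition that depends on mixing (Theorem~\ref{thm:one}). For every mixing target policy it admits decay rates below $\gamma^2$, uniformly over behavior policies, and it gives a horizon-free bound on the bias up to an additive constant (Corollary~\ref{cor:bias}).
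\item We prove matching lower bounds (Theorem~\ref{thm:two}). Over chains with mixing time at most $\tau$, the critical decay rate is
\[
\beta^*=\gamma^2\exp\Big(-\frac{\Theta(1)}{\tau+(1-\lambda)\tau^2}\Big).
\]
For $\lambda=0$ and long horizons, the trace must therefore remember on the order of $\tau^2$ steps. We find $\beta^*$ exactly under a one-step mixing condition, and for chains that forget their initial state after $k$ steps.
\item We derive the resulting bias-variance trade-off (Corollary~\ref{cor:var}), and show that the algorithm converges in the new range when the constant feature is scaled suitably (Proposition~\ref{prop:conv}).
\end{itemize}

\paragraph{Related Work:} The closest work is that of \citet{hallak}, whose use of the identity $f\T(I-\beta P)=d_\mu\T$ is our starting point. Emphatic contraction was later extended to transition-based discounting \citep{white} and to truncated traces \citep{zhang}. The latter paper obtains the modulus $\sqrt\gamma$ and the bias factor $(1-\gamma)^{-1/2}$, and points out that no $\beta$ need satisfy both \eqref{eq:q} and the condition for finite variance. Emphatic methods with an offset term were proposed by \citet{he} for average rewards, and by \citet{chen} for $\beta=\gamma$. For standard off-policy TD, \citet{amortila} give near-optimal approximation factors in terms of a singular value that may vanish.

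Working modulo constants, and scaling the constant feature, are ideas from the \emph{on-policy} analysis of \citet{tvr99,tvr02}; see \citet{sakha} for recent on-policy results that are uniform in $\gamma$. On-policy, the transition matrix is a non-expansion in the relevant norm. In our regime it can be an expansion even after discounting. We know of no earlier result that determines how mixing affects the admissible decay rates.

\section{Preliminaries}

We consider a finite MDP with state space $S$, rewards $R_{t+1}=R(s_t,a_t)$ and discount factor $\gamma\in(0,1]$. The target policy $\pi$ induces a transition matrix $P$ and a reward vector $R$. The behavior policy $\mu$ induces an irreducible chain with stationary distribution $d_\mu>0$, and $\mu(a|s)>0$ whenever $\pi(a|s)>0$. We write $\rho_t=\pi(a_t|s_t)/\mu(a_t|s_t)$. For $\gamma<1$ the value function is $V^\pi=(I-\gamma P)^{-1}R$. For $\gamma=1$ and mixing $P$, it is the differential value function, which solves $V^\pi=R+PV^\pi$ up to an additive constant.

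Given features $\phi_t=\phi(s_t)\in\R^n$ and parameters $\lambda\in[0,1)$, $\beta\in(0,1)$, the \ETD\ iteration is
\begin{equation}\label{eq:etd}
\begin{aligned}
\theta_{t+1}&=\theta_t+\alpha_t(R_{t+1}+\gamma\theta_t\T\phi_{t+1}-\theta_t\T\phi_t)e_t,\\
e_t&=\rho_t\big(\gamma\lambda e_{t-1}+(\lambda+(1-\lambda)F_t)\phi_t\big),&e_{-1}&=0,\\
F_t&=\beta\rho_{t-1}F_{t-1}+1,&F_0&=1.
\end{aligned}
\end{equation}
The emphatic weights and the discrepancy $\kappa$ are
\[
f\T=d_\mu\T(I-\beta P)^{-1},\qquad m=\lambda d_\mu+(1-\lambda)f,\qquad \kappa=\min_s\frac{d_\mu(s)}{f(s)}.
\]
Since $f\T\one=1/(1-\beta)$, we have $\kappa\le1-\beta$, so the number $q$ in \eqref{eq:q} lies in $[\gamma^2,\gamma^2/\beta]$. Let $\V\subseteq\R^S$ be the span of the features, and let $\Pi_m$ be the projection onto $\V$ in the $m$-weighted Euclidean norm $\norm{\cdot}_m$. The fixed-point equation of \eqref{eq:etd} is
\begin{equation}\label{eq:fp}
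V=\Pi_m\Tl V,\qquad \Tl V=(I-\gamma\lambda P)^{-1}R+KV,\qquad K=(1-\lambda)\gamma P(I-\gamma\lambda P)^{-1}.
\end{equation}
For $\gamma=1$ we read it up to an additive constant. \emph{Except in Example~\ref{ex:const}, we assume $\one\in\V$.}

For a nonzero weight vector $\nu\ge0$ and $x,y\in\mathbb C^S$, define the centered seminorm and its inner product
\[
|x|_\nu=\min_{c\in\mathbb C}\norm{x-c\one}_\nu,\qquad
\ip xy_\nu=\sum_s\nu(s)x(s)\bar y(s)-\frac{(\nu\T x)(\nu\T\bar y)}{\nu\T\one}.
\]
As a minimum of nonnegative linear functions of $\nu$, the quantity $|x|^2_\nu$ is monotone, homogeneous and superadditive in $\nu$. Because $\one\in\V$, the map $\Pi_m$ is also an orthogonal projection for $\ip\cdot\cdot_m$ on the space of vectors modulo constants.

\begin{Remark}
The centered seminorm measures errors in value \emph{differences}, which determine advantages and greedy policies. For $\gamma<1$ we bound the uncentered error too.
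\end{Remark}

We measure mixing by the Dobrushin coefficients
\[
\delta_0=1,\qquad\delta_j=\max_{s,s'}\tfrac12\norm{P^j(s,\cdot)-P^j(s',\cdot)}_1\quad(j\ge1),
\]
which satisfy $\delta_j\le1$ and $\delta_{i+j}\le\delta_i\delta_j$. The mixing time is the first $j$ with $\delta_j\le1/4$. It is finite exactly when $P$ has one recurrent class and that class is aperiodic, and we then call $P$ \emph{mixing}.

\section{Bias of \ETD\ under Mixing}

Our bounds are expressed through an effective horizon $H$ and three related quantities:
\begin{equation}\label{eq:defs}
H=\sum_{j\ge0}\sqrt{q^j\delta_j},\qquad p=q\delta_1,\qquad B=1+(1-\lambda)(H-1),\qquad\Delta=(1-\lambda)(p-1)_+H^2.
\end{equation}
All four are nondecreasing in $q$. Replacing $q$ by $\gamma^2/\beta$ therefore gives bounds that hold for every behavior policy.

We first compare the seminorms of $f$ and of the two rescaled weights
\[
f'=\frac{f-d_\mu}{1-\kappa},\qquad \mh=\frac{m}{1-\lambda(1-\kappa)}.
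\]

\begin{Lemma}\label{lem:weights}
For every $x\in\mathbb C^S$ and $j\ge0$,
\begin{gather}
|\gamma Px|_f^2\le p\,|x|_{f'}^2,\qquad|(\gamma P)^jx|_f^2\le q^j\delta_j|x|_f^2,\label{eq:decay}\\
|x|_{f'}^2\le|x|_f^2\le|x|_\mh^2\le\frac{|x|_f^2-\lambda|x|_{f'}^2}{1-\lambda}.\label{eq:compare}
\end{gather}
\end{Lemma}

The proof is in Appendix~\ref{app:weights}. Our main theorem has two parts. The first sharpens the one-step modulus. The second applies even when a single step expands distances.

\begin{Theorem}\label{thm:one}
(a) If $p<1$, then for all $v_1,v_2\in\R^S$,
\[
|\Pi_m\Tl v_1-\Pi_m\Tl v_2|_m\le\sqrt{\frac{(1-\lambda)p}{1-\lambda p}}\;|v_1-v_2|_m .
\]
(b) If $H<\infty$ and $\Delta<1$, then for all $v_1,v_2\in\V$ and $i\ge1$,
\[
|(\Pi_m\Tl)^iv_1-(\Pi_m\Tl)^iv_2|_m\le2\omega^i|v_1-v_2|_m,\qquad\omega=1-\frac{1-\Delta}{2B^2}.
\]
In particular, $\Pi_m\Tl$ is an $\omega$-contraction on $\V$ in a seminorm lying between $|\cdot|_m$ and $2|\cdot|_m$.

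In both cases \eqref{eq:fp} has a solution $V^*$. It is unique if $\gamma<1$, and unique up to a constant if $\gamma=1$.
\end{Theorem}

\begin{proof}
Fix $v\in\mathbb C^S$, and put $y=Kv$, $u=(I-\gamma\lambda P)^{-1}v$ and $z=(1-\lambda)u$. Then
\[
y=\gamma Pz,\qquad z=(1-\lambda)v+\lambda y.
\]

(a) By \eqref{eq:decay} and the Cauchy--Schwarz inequality with weights $1-\lambda p$ and $\lambda p$,
\[
|y|_f^2\le p\big((1-\lambda)|v|_{f'}+\lambda|y|_{f'}\big)^2\le\frac{p(1-\lambda)^2}{1-\lambda p}|v|_{f'}^2+\lambda|y|_{f'}^2 .
\]
Now \eqref{eq:compare} gives $|y|_\mh^2\le\frac{(1-\lambda)p}{1-\lambda p}|v|_\mh^2$. The claim follows because $\mh$ is a multiple of $m$ and $\Pi_m$ does not increase $|\cdot|_m$.

(b) We bound the possible expansion of $v$ in terms of its residual. Let $\zeta\in\mathbb C$ have modulus one, and set $h=v-\zeta y$. Then $h=(I-\zeta'\gamma P)u$, where $\zeta'=\lambda+(1-\lambda)\zeta$ has modulus at most one. For every $N$,
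\[
u=\sum_{j<N}(\zeta'\gamma P)^jh+(\zeta'\gamma P)^Nu .
\]
The seminorm of the last term tends to zero, by \eqref{eq:decay} and $H<\infty$. Hence
\begin{equation}\label{eq:resolvent}
|u|_f\le H|h|_f,\qquad|\gamma Pu|_f\le(H-1)|h|_f,\qquad|v|_f\le|h|_f+|y|_f\le B|h|_f .
\end{equation}
By \eqref{eq:decay}, convexity of $|\cdot|^2_{f'}$ and \eqref{eq:resolvent},
\[
|y|_f^2\le|z|_{f'}^2+(p-1)_+|z|_f^2\le(1-\lambda)|v|_{f'}^2+\lambda|y|_{f'}^2+(1-\lambda)\Delta|h|_f^2 .
\]
Applying \eqref{eq:compare}, we obtain $|y|_\mh^2\le|v|_f^2+\Delta|h|_f^2$. We bound $|v|_f$ once by $|v|_\mh$ and once by $B|h|_\mh$. After rescaling, this gives
\begin{equation}\label{eq:pseudo}
|y|_m^2\le|v|_m^2+\Delta|h|_m^2,\qquad|y|_m^2\le(B^2+\Delta)|h|_m^2 .
\end{equation}
Since $\zeta y=v-h$, we have $2\,\mathrm{Re}\ip vh_m=|v|_m^2+|h|_m^2-|y|_m^2$. The two inequalities in \eqref{eq:pseudo} thus yield, in turn,
\begin{align}
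|h|_m^2&\le\frac{2}{1-\Delta}\,\mathrm{Re}\ip vh_m,\label{eq:h}\\
|v|_m^2&\le2\,\mathrm{Re}\ip vh_m+(B^2+\Delta-1)|h|_m^2\le\frac{2B^2}{1-\Delta}\,\mathrm{Re}\ip vh_m,\label{eq:v}
\end{align}
where the last step uses \eqref{eq:h} and $B\ge1$. As $\zeta$ is arbitrary, \eqref{eq:v} says that
\begin{equation}\label{eq:radius}
|\ip v{Kv}_m|\le\omega|v|_m^2\qquad\text{for all }v\in\mathbb C^S.
\end{equation}
The same bound holds for $L=\Pi_mK$ on the complexification of $\V$ modulo constants. Berger's power inequality (see \citealt{pearcy}) implies that an operator on a complex Hilbert space with $|\ip v{Lv}|\le\omega\norm v^2$ for all $v$ satisfies $\norm{L^i}\le2\omega^i$. This proves (b), and the required seminorm is $\sup_{i\ge0}\omega^{-i}|L^iv|_m$.

Either contraction gives a unique fixed point modulo constants. Finally, $\Pi_mK\one=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}\one$. For $\gamma<1$ this eigenvalue is below one, so exactly one choice of the constant solves \eqref{eq:fp}.
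\end{proof}

For $\lambda=0$, part (a) multiplies the modulus $\sqrt q$ of \citet{hallak} by $\sqrt{\delta_1}$. For $\beta=\gamma$ we have $p\le\gamma\delta_1$, so it also refines their modulus $\sqrt{\gamma(1-\lambda)/(1-\gamma\lambda)}$.

In large sparse MDPs one typically has $\delta_1=1$, and the gain then comes from part (b). Its hypothesis holds whenever $p<1$, since then $H\le1/(1-\sqrt p)$ and $\Delta=0$. For any mixing $P$ it also holds for all $q$ up to some value \emph{larger than one}. For $\zeta=1$, the first inequality in \eqref{eq:pseudo} makes $K$ a strict pseudo-contraction in the sense of \citet{browder}.

The constant feature is essential, as a variant of the usual two-state counterexample shows.

\begin{Example}\label{ex:const}
Let $\lambda=0$, and let the target policy move from each of two states to the second, so that $\delta_1=0$. Take the single feature $\phi=(\gamma/2,1)\T$, and let $d_\mu\to(1,0)\T$. Then $f\to(1,\beta/(1-\beta))\T$, and
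\[
\phi\T\mathrm{diag}(f)(I-\gamma P)\phi\ \to\ -\frac{\gamma^2}4+\frac{\beta(1-\gamma)}{1-\beta}.
\]
For $\beta<\gamma^2/(2-\gamma)^2$ the limit is negative, and the projected operator expands $\V$. Without the constant feature, $\beta$ must therefore approach one as $\gamma\to1$, even for a chain that mixes in one step.
\end{Example}

We now bound the bias in terms of the best approximation error $\mathcal E=\norm{\Pi_mV^\pi-V^\pi}_m$.

\begin{Corollary}\label{cor:bias}
If $H<\infty$ and $\Delta<1$, then
\begin{equation}\label{eq:bias}
|V^*-V^\pi|_{d_\mu}\le|V^*-V^\pi|_m\le\frac{2B}{1-\Delta}\,\mathcal E .
\end{equation}
If $p<1$, the factor may be replaced by $\sqrt{(1-\lambda p)/(1-p)}$. If $\gamma<1$, then also
\begin{equation}\label{eq:full}
\norm{V^*-V^\pi}_m\le\frac{2}{1-\Delta}\Big(B+\frac{2H\sqrt{(1-\lambda)q}}{1-\gamma}\Big)\mathcal E .
\end{equation}
\end{Corollary}

\begin{proof}
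The first inequality holds because $d_\mu\le m$. Take $v=V^*-V^\pi$ and $\zeta=1$ in the proof above. Up to a constant, $h=(I-K)v$ equals $V^*-\Tl V^*$, which is orthogonal to $\V$. Therefore
\[
\ip vh_m=\ip{\Pi_mV^\pi-V^\pi}h_m\le\mathcal E|h|_m .
\]
Now \eqref{eq:h} gives $|h|_m\le2\mathcal E/(1-\Delta)$, and \eqref{eq:v} gives \eqref{eq:bias}. For $p<1$, apply Theorem~\ref{thm:one}(a) to the identity $|v|_m^2=\mathcal E^2+|\Pi_mKv|_m^2$. The bound \eqref{eq:full} is proved in Appendix~\ref{app:full}.
\end{proof}

The horizon appears only in \eqref{eq:full}, where it cannot be avoided. If $\V$ contains only the constants and $\lambda=0$, then $(1-\gamma)V^*=(1-\beta)(f\T R)\one$. This generally differs from the limit of $(1-\gamma)V^\pi$, while $\mathcal E$ stays bounded as $\gamma\to1$.

\section{The Critical Decay Rate of \ETD}

We next show that the range of $\beta$ in Theorem~\ref{thm:one} has the right order. Fix $\gamma$ and $\lambda$. Let $\mathcal M(k,\eta)$ be the class of all problems (an MDP, two policies, and a feature space containing $\one$) with $\delta_k\le\eta$. Call $\beta$ \emph{unsafe} if, for some problem in the class, \eqref{eq:fp} has no solution even up to a constant. The \emph{critical decay rate} $\beta^*$ is the supremum of the unsafe rates, or zero if there are none.

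The lower bounds rest on a tridiagonal quadratic form in $a=(a_0,\dots,a_{N-1})$:
\[
Q_{N,g}(a)=\sum_{j=0}^{N-1}w_j(a_j-\lambda ga_{j+1})(a_j-ga_{j+1}),
\]
where $a_N=0$, $w_0=1$, and $w_j=1-\lambda$ for $j\ge1$.

\begin{Lemma}\label{lem:form}
For each $N\ge2$ there is $g_N>0$ such that $Q_{N,g}$ is positive definite for $0<g<g_N$ and takes a negative value for $g>g_N$. It satisfies
\[
\log g_N^2\le\frac{45}N\log\Big(1+\frac1{(N-1)(1-\lambda)}\Big).
\]
Moreover $g_2=2/\sqrt{1-\lambda}$, and for $\lambda=0$ we have $g_N=1/\cos\frac\pi{N+1}$.
\end{Lemma}

The proof is in Appendix~\ref{app:form}. The next example realizes this form in an MDP.

\begin{Example}[Corridor]\label{ex:corridor}
The states are $0,\dots,N-1$ and $\bot$, and each action names the next state. From $j<N-1$ the target policy moves to $j+1$ with probability $\sigma\in(0,1]$, and otherwise to $\bot$. From $N-1$ and $\bot$ it moves to $\bot$. Thus $\delta_k\le\sigma^k$ for all $k$, and $\delta_N=0$. The behavior policy draws the next state from a fixed distribution, which is then $d_\mu$. We claim that
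\begin{equation}\label{eq:unsafe}
g\doteq\gamma\sqrt{\sigma/\beta}>g_N\quad\Longrightarrow\quad\text{\eqref{eq:fp} has no solution for some $d_\mu$, $R$ and $\V=\mathrm{span}\{\one,\phi\}$.}
\end{equation}

First let $d_\mu$ put mass $t$ on state $0$ and $1-t$ on $\bot$. Then $m(j)=tw_j(\beta\sigma)^j$, and $m\T\one$ does not depend on $t$. Given $a$, set $u(j)=(\beta\sigma)^{-j/2}a_j$ and $u(\bot)=0$, so that $(\gamma Pu)(j)=(\beta\sigma)^{-j/2}ga_{j+1}$. The vectors $v=u-\gamma\lambda Pu$ and $(I-K)v=u-\gamma Pu$ vanish at $\bot$, so their $m$-weighted sums are $O(t)$. Hence
\begin{equation}\label{eq:realize}
\ip v{(I-K)v}_m=t\,Q_{N,g}(a)+O(t^2).
\end{equation}
By Lemma~\ref{lem:form}, this is negative for some $a$ and all small $t$. It stays negative when we perturb $d_\mu$ slightly to have full support.

The indicator $v'$ of state $0$ satisfies $Kv'=0$, so $\ip{v'}{(I-K)v'}_m>0$. The opposite signs show that $v$ and $v'$ are linearly independent modulo constants. The segment between them therefore contains a nonconstant $\phi$ with $\ip\phi{(I-K)\phi}_m=0$. For the reward $R=(I-\gamma\lambda P)\phi$, a solution $\theta\phi+c\one$ of \eqref{eq:fp} would satisfy $\theta\ip\phi{(I-K)\phi}_m=|\phi|_m^2$, which is impossible. This proves \eqref{eq:unsafe}. For nearby features on the segment a solution exists, and its bias tends to infinity as they approach $\phi$.
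\end{Example}

\begin{Theorem}\label{thm:two}
For every $\gamma\in(0,1]$ and $\lambda\in[0,1)$, the critical decay rate of $\mathcal M(k,\eta)$ is as follows.

(a) Let $\eta\le1/4$, suppose $\epsilon\doteq\max\{\eta,(k-1)(1-\lambda)\}>0$, and put $\Lambda=\frac1k\log(1+1/\epsilon)$. Then
\[
\gamma^2e^{-45\Lambda}\le\beta^*\le\gamma^2e^{-\Lambda/20}.
\]
Every $\beta<\gamma^2e^{-45\Lambda}$ is unsafe. For every $\beta\ge\gamma^2e^{-\Lambda/20}$, Theorem~\ref{thm:one}(b) applies to the whole class with $\Delta\le1/2$ and $B\le5(1+\epsilon)$, so that
\begin{equation}\label{eq:uniform}
|V^*-V^\pi|_m\le20(1+\epsilon)\,\mathcal E .
\end{equation}

(b) If $k=1$ and $\eta\in[0,1]$, then $\beta^*=\gamma^2\eta$.

(c) If $k\ge2$ and $\eta=0$, then $\beta^*=\gamma^2/g_k^2$. For $\lambda=0$ this is $\gamma^2\cos^2\frac\pi{k+1}$.
\end{Theorem}

\begin{proof}
We use two corridors. First take $\sigma=\eta^{1/k}$, where $\eta>0$, and let $N$ be large. Lemma~\ref{lem:form} gives $\limsup_Ng_N\le1$, so by \eqref{eq:unsafe} every $\beta<\gamma^2\eta^{1/k}$ is unsafe. This is the lower bound in (b). It also gives the lower bound in (a) when $\epsilon=\eta$, because then $e^{-45\Lambda}\le e^{-\Lambda}\le\eta^{1/k}$.

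Next take $\sigma=1$ and $N=k\ge2$. Then $\delta_k=0$, and every $\beta<\gamma^2/g_k^2$ is unsafe. This is the lower bound in (c). By Lemma~\ref{lem:form}, it gives the lower bound in (a) when $\epsilon=(k-1)(1-\lambda)$.

The upper bound in (b) follows from Theorem~\ref{thm:one}(a), since $\beta>\gamma^2\eta$ implies $p<1$. The upper bounds in (a) and (c) are proved in Appendix~\ref{app:two}.
\end{proof}

Taking $k=\tau$ and $\eta=1/4$ gives $\Lambda\asymp1/(\tau+(1-\lambda)\tau^2)$, where $\asymp$ hides absolute constants. Since $1-xy\asymp(1-x)+(1-y)$ for $x,y\in[0,1]$, the critical memory is
\begin{equation}\label{eq:memory}
\frac1{1-\beta^*}\asymp\min\Big\{\frac1{1-\gamma},\ \tau+(1-\lambda)\tau^2\Big\}.
\end{equation}
At long horizons, eligibility traces can thus reduce the required memory from order $\tau^2$ to order $\tau$, and no further. The factor in \eqref{eq:uniform} also has the right order: Appendix~\ref{app:two} gives a corridor whose factor exceeds $(k-1)(1-\lambda)/\pi$.

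\begin{Remark}
Theorem 2 of \citet{hallak} states, for $\beta<\gamma$, a policy-independent modulus that tends to zero as $\lambda\to1$. That statement cannot hold in general: by part (b) with $\eta=1$, every $\beta<\gamma^2$ is unsafe for every $\lambda<1$. Its proof uses an orthonormal eigenbasis of $P$, which a non-normal matrix does not have. Their Theorem 1 and the case $\beta=\gamma$ are unaffected.
\end{Remark}

\section{The Bias-Variance Trade-Off of \ETD}

Smaller decay rates matter because they reduce the variance of $F_t$. Define the \emph{mismatch} $\chi$ as the spectral radius of the matrix with entries $\sum_a\Pr(s'|s,a)\pi(a|s)^2/\mu(a|s)$. Proposition 1 of \citet{hallak} shows that the limiting variance of $F_t$ is finite when $\beta^2\chi<1$. Together with $\beta\ge\gamma^2$, this allows only $\chi<\gamma^{-4}$, a bound that tends to the on-policy value $1$ as $\gamma\to1$. Mixing provides a margin that does not shrink with the horizon.

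\begin{Corollary}\label{cor:var}
In the setting of Theorem~\ref{thm:two}(a), consider the problems in $\mathcal M(k,\eta)$ with mismatch at most $\bar\chi$. If $\bar\chi<\gamma^{-4}e^{\Lambda/10}$, then $\beta=\gamma^2e^{-\Lambda/20}$ gives finite limiting variance of $F_t$ and the bias bound \eqref{eq:uniform} on all of them. If $\bar\chi>\gamma^{-4}e^{90\Lambda}$, then no $\beta$ gives both finite limiting variance and a solution of \eqref{eq:fp} on all of them.
\end{Corollary}

\begin{proof}
In the first case $\beta^2\bar\chi<1$, and Theorem~\ref{thm:two}(a) applies.

In the second case, suppose first that $\beta^2\bar\chi<1$. Then $\beta<\gamma^2e^{-45\Lambda}$, so some corridor has no solution. Its mismatch matrix has entries $P(s,s')^2/d_\mu(s')$ and is triangular. Its mismatch $1/d_\mu(\bot)$ can thus be made smaller than $\bar\chi$.

If instead $\beta^2\bar\chi\ge1$, take one state, a deterministic target policy, and a behavior policy that picks the target action with probability $1/\bar\chi$. Then $\E F_t$ is bounded, while $\E F_t^2\ge1+\beta^2\bar\chi\,\E F_{t-1}^2$ tends to infinity.
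\end{proof}

\subsection{Numerical Illustration}

Consider any MDP with two actions, a uniform behavior policy and a deterministic target policy. The mismatch matrix is $2P$, so the variance is finite for $\beta<1/\sqrt2$. Take $\beta=0.7$ and $\lambda=0$. At $\gamma=0.99$, condition \eqref{eq:q} requires $\kappa>0.285$, which is within five percent of the on-policy value $0.3$.

Now suppose that at each step the environment resets to a fixed distribution with probability $0.4$. Then $\delta_1\le0.6$ and $p\le6/7$. Corollary~\ref{cor:bias} gives $|V^*-V^\pi|_m\le\sqrt7\,\mathcal E$, for every $\kappa$, every number of states and every $\gamma\le1$.

\section{Convergence of \ETD}

It remains to show that the algorithm reaches $V^*$. The usual argument \citep{sutton,yu} needs $\mathrm{diag}(m)(I-K)$ to be positive definite, and Example~\ref{ex:const} shows that this can fail in our range. It is enough to let the weight of the constant feature adapt quickly.

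Let $\Phi$ be the matrix with columns $\phi(s)$, and suppose that its rows together with $\one$ form a basis of $\V$. Let $e^0_t$ be the trace in \eqref{eq:etd} computed for the scalar feature $1$. For a gain $\xi>0$, consider
\begin{equation}\label{eq:offset}
\begin{gathered}
D_t=R_{t+1}-r_t+\gamma\theta_t\T\phi_{t+1}-\theta_t\T\phi_t,\\
\theta_{t+1}=\theta_t+\alpha_tD_te_t,\qquad r_{t+1}=r_t+\xi\alpha_tD_te_t^0 .
\end{gathered}
\end{equation}
For $\gamma<1$ this is exactly \eqref{eq:etd} with an added constant feature of size $\sqrt{\xi/(1-\gamma)}$, and the value estimate is $V_t=\Phi\T\theta_t+\frac{r_t}{1-\gamma}\one$. For $\gamma=1$ it is a differential emphatic method of the kind proposed by \citet{he}, and we put $V_t=\Phi\T\theta_t$.

\begin{Proposition}\label{prop:conv}
Suppose $H<\infty$ and $\Delta<1$, and let $\alpha_t=\alpha_0/(t+1)$ with $\alpha_0>0$. There is a problem-dependent $\xi_0$ such that, for every $\xi>\xi_0$, the iterates \eqref{eq:offset} converge almost surely and $V_t\to V^*$ (up to a constant if $\gamma=1$).
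\end{Proposition}

The proof, in Appendix~\ref{app:conv}, does not require the traces to have finite variance.

\section{Conclusion}

With a constant feature, the decay rate that \ETD\ needs is governed by the mixing of the target policy as well as by the discount factor. We identified the critical memory \eqref{eq:memory}, and obtained contraction and centered bias bounds that hold for all behavior policies and remain finite at $\gamma=1$.

The constants $1/20$ and $45$ in Theorem~\ref{thm:two}(a) are far apart, and the exact value of $\beta^*$ for $k\ge2$ and $0<\eta<1$ remains open. Convergence rates in the new range, and a way to choose $\beta$ and $\xi$ from data, are also left for future work.

\appendix

\section{Proof of Lemma \ref{lem:weights}}\label{app:weights}

We use a known strong data-processing inequality \citep{cohen}. If $U$ is a stochastic matrix with Dobrushin coefficient $\delta$, and $\nu>0$, then
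\begin{equation}\label{eq:sdpi}
|Ux|_\nu^2\le\delta\,|x|_{\nu'}^2,\qquad\nu'=U\T\nu .
\end{equation}
For completeness, here is a proof. Regard $x$ as a function on the support of $\nu'$. The adjoint of $U:L^2(\nu')\to L^2(\nu)$ is the stochastic matrix $U^*(s',s)=\nu(s)U(s,s')/\nu'(s')$. So $U^*U$ is positive semidefinite and fixes $\one$. Write $\mathrm{osc}\,x=\max x-\min x$. A nonconstant real eigenvector $x$ of $U^*U$ with eigenvalue $c$ satisfies
\[
c\,\mathrm{osc}\,x=\mathrm{osc}(U^*Ux)\le\mathrm{osc}(Ux)\le\delta\,\mathrm{osc}\,x .
\]
Hence $\norm{Ux}_\nu^2\le\delta\norm x_{\nu'}^2$ whenever $x$ has $\nu'$-mean zero, which proves \eqref{eq:sdpi}.

From $\beta P\T f=f-d_\mu$ and $d_\mu\ge\kappa f$ we obtain $\gamma^2P\T f=qf'$ and $f'\le f$. By induction, $\gamma^{2j}(P\T)^jf\le q^jf$. Applying \eqref{eq:sdpi} with $\nu=f$ and $U=P^j$ gives \eqref{eq:decay}.

Put $\lambda'=\lambda(1-\kappa)$, so that $m=f-\lambda'f'\ge(1-\lambda')f$. Thus $f'\le f\le\mh$, which gives the first two inequalities in \eqref{eq:compare}. Superadditivity gives $|x|_m^2+\lambda'|x|_{f'}^2\le|x|_f^2$, that is,
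\[
|x|_\mh^2\le|x|_f^2+\frac{\lambda'}{1-\lambda'}\big(|x|_f^2-|x|_{f'}^2\big).
\]
The bracket is nonnegative, so we may replace $\lambda'$ by $\lambda\ge\lambda'$. This is the last inequality in \eqref{eq:compare}.\qed

\section{Technical Part of Corollary \ref{cor:bias}}\label{app:full}

Let $\gamma<1$, $v=V^*-V^\pi$, $u=(I-\gamma\lambda P)^{-1}v$ and $h=u-\gamma Pu$. Here $h=V^*-\Tl V^*$ exactly, so $m\T h=0$. The identities $v=(1-\lambda)u+\lambda h$ and $(1-\gamma)u=h+\gamma(P-I)u$ then give
\[
(1-\gamma)\,m\T v=(1-\lambda)\gamma\,m\T(P-I)u .
\]
The right side is unchanged if we subtract from $u$ its $f$-weighted mean. The weights $m$ and $P\T m$ have the same total mass, and both $\gamma^2m$ and $\gamma^2P\T m$ are at most $qf$. By Cauchy--Schwarz,
\[
\gamma\,|m\T(P-I)u|\le2\sqrt q\,\norm\one_m|u|_f .
\]
By \eqref{eq:resolvent} and $m\ge(1-\lambda)f$, we have $|u|_f\le H|h|_m/\sqrt{1-\lambda}$. Combining these bounds with $|h|_m\le2\mathcal E/(1-\Delta)$ and $\norm v_m\le|v|_m+|m\T v|/\norm\one_m$ proves \eqref{eq:full}.\qed

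\section{Proof of Lemma \ref{lem:form}}\label{app:form}

Write $\ell=1-\lambda$ and $(x,y)_w=\sum_jw_jx_jy_j$. Let $J$ be the shift $(Jx)_j=x_{j+1}$ on $\R^N$, with $x_N=0$, and define
\[
K_g=\ell\sum_{i\ge1}\lambda^{i-1}g^iJ^i,\qquad\omega_N(g)=\max_{x\ne0}\frac{(x,K_gx)_w}{(x,x)_w}.
\]
The invertible substitution $x=(I-\lambda gJ)a$ gives $Q_{N,g}(a)=(x,(I-K_g)x)_w$. The matrix $K_g$ is nonnegative and nonzero, so the maximum is positive and is attained at some $x\ge0$. Also $K_{cg}\ge cK_g$ entrywise for $c\ge1$. Hence $\omega_N$ is continuous and increases strictly from $0$ to $\infty$. The solution $g_N$ of $\omega_N(g)=1$ has the first stated property. The special values follow from $\omega_2(g)=g\sqrt\ell/2$, and from the largest eigenvalue $\cos\frac\pi{N+1}$ of $(J+J\T)/2$.

For the estimate, put $n=N-1$ and $\epsilon=n\ell$. We must show that $N\log g_N\le22.5\log(1+1/\epsilon)$.

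\emph{Case $\epsilon\ge8$.} Take $g=1+b$ with $b=20/(N\epsilon)$. Then $b\le5\ell/16$ and $b\ell\ge20/N^2$. Let $a_j=\sin(j\pi/N)$ for $j\ge1$, and $a_0=ga_1$, so that the term $j=0$ vanishes. With sums over $1\le j\le n$, we have $\sum a_ja_{j+1}=\cos(\pi/N)\sum a_j^2$ and $\sum a_{j+1}^2\le\sum a_j^2$. Therefore
\[
\frac{Q_{N,g}(a)}{\ell\sum a_j^2}\le1+\lambda g^2-(1+\lambda)g\cos\frac\pi N
\le-b(\ell-b)+(1+b)\frac{\pi^2}{N^2}\le\frac{-220+21\pi^2}{16N^2}<0 .
\]
Thus $N\log g_N\le20/\epsilon\le22.5/(1+\epsilon)\le22.5\log(1+1/\epsilon)$.

\emph{Case $\epsilon\le8$.} Let $g\ge1$ and $r=\lceil n/2\rceil$. Take $a_j=g^{n-j}\min\{N-j,r\}$ for $j\ge1$, and $a_0=(1+\lambda)ga_1/2$. The term $j=0$ equals $-\ell^2r^2g^{2n}/4$. The terms with $1\le j<N-r$ vanish. Each of the remaining $r$ terms equals $\ell g^{2(n-j)}(1+\ell(n-j))$, where $n-j\le r-1$. Hence
\[
Q_{N,g}(a)\le-\tfrac14\ell^2r^2g^{2n}+\ell r\,g^{2(r-1)}(1+\ell r).
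\]
Since $2(n-r+1)\ge N$ and $\ell r\ge\epsilon/2$, this is negative once $g^N>4(1+2/\epsilon)$. Using $\log4\le12\log(9/8)$, we conclude that
\[
N\log g_N\le\log4+2\log(1+1/\epsilon)\le14\log(1+1/\epsilon).
\]
This completes the proof.\qed

\section{Technical Part of Theorem \ref{thm:two}}\label{app:two}

\paragraph{Upper bound in (a).} Let $\beta\ge\gamma^2e^{-\Lambda/20}$, so that $q\le\bar q\doteq e^{\Lambda/20}$. Put $G=\bar q^{\,k/2}=(1+1/\epsilon)^{1/40}$. Since $\eta\le\min\{\epsilon,1/4\}$,
\[
G^2\eta\le\eta^{19/20}(1+\eta)^{1/20}\le5^{1/20}/4<0.521^2 .
\]
As $\delta_j\le\eta^{\lfloor j/k\rfloor}$, summing over blocks of length $k$ gives
\[
H\le\frac{k\,\bar q^{\,(k-1)/2}}{1-G\sqrt\eta}\le2.1\,k\,\bar q^{\,(k-1)/2}.
\]
If $k=1$, then $p\le G^2\eta<1$, so $\Delta=0$ and $B\le H\le2.1$. If $k\ge2$, then $k(1-\lambda)\le2\epsilon$. Using $(p-1)_+\le\bar q\log\bar q$, and then $\log(1+x)\le x/\sqrt{1+x}$, we obtain
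\[
\Delta\le\frac{2.1^2}{20}\,k(1-\lambda)\,G^2\log(1+1/\epsilon)\le0.441\,\epsilon\sqrt{1+1/\epsilon}\,\log(1+1/\epsilon)\le0.441 .
\]
Also $B\le1+4.2\,\epsilon G\le1+4.2(\epsilon+1/40)\le5(1+\epsilon)$. Theorem~\ref{thm:one}(b) and Corollary~\ref{cor:bias} now give the claims.

\paragraph{Upper bound in (c).} We compare $K$ with the finite matrix $K_g$ of Appendix~\ref{app:form}. For $\lambda=0$ this comparison is the inequality of \citet{haagerup} for nilpotent contractions, and we adapt its proof to the emphatic weights.

Let $\beta>\gamma^2/g_k^2$, so that $g\doteq\sqrt q<g_k$, and put $W=\gamma P/g$. By Lemma~\ref{lem:weights}, $|Wx|_f\le|x|_{f'}\le|x|_f$ and $|W^kx|_f=0$. Define
\[
Z_0(x)^2=(1-\lambda)\big(|x|_\mh^2-|Wx|_f^2\big),\qquad Z_j(x)^2=|W^jx|_f^2-|W^{j+1}x|_f^2\quad(j\ge1).
\]
These are positive semidefinite Hermitian forms, they vanish for $j\ge k$, and
\[
(1-\lambda)|x|_\mh^2=\sum_{j<k}w_jZ_j(x)^2 .
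\]
By \eqref{eq:compare}, $Z_0(x)^2\le|x|_f^2-|Wx|_f^2$. It follows that $Z_j(W^ix)\le Z_{j+i}(x)$ for all $j\ge0$ and $i\ge1$.

Given $v\in\mathbb C^S$, put $x_j=Z_j(v)$ for $0\le j<k$. Since $K=(1-\lambda)\sum_{i\ge1}\lambda^{i-1}g^iW^i$, the triangle inequality gives $Z_j(Kv)\le(K_gx)_j$. Applying Cauchy--Schwarz to each form, we obtain
\[
(1-\lambda)|\ip v{Kv}_\mh|\le(x,K_gx)_w\le\omega_k(g)\,(1-\lambda)|v|_\mh^2 .
\]
So \eqref{eq:radius} holds with $\omega=\omega_k(g)<1$. Contraction and solvability follow as in Theorem~\ref{thm:one}.\qed

\paragraph{Tightness of the bias factor.} Let $k\ge3$ and $\beta=\gamma^2<1$. Take the corridor with $N=k$ and $\sigma=1$, so that $g=1$. Let $a_0=0$ and $a_j=\sin\frac{(j-1)\pi}{k-1}$ for $j\ge1$. Define $v$ as in Example~\ref{ex:corridor}, and put $h=(I-K)v$. Choose rewards with $V^\pi=-v$, and the feature $\phi=v-\ip vh_mh/|h|_m^2$. Since $\ip\phi h_m=0$, the solution $V^*$ is constant, and $\mathcal E=\ip vh_m/|h|_m$. The bias factor is therefore $|v|_m|h|_m/\ip vh_m$.

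Put $x=(I-\lambda J)a$ and $y=(I-J)a$, both of which vanish at $j=0$. As in \eqref{eq:realize}, the factor tends to $\norm x_2\norm y_2/x\T y$ when $t\to0$. Because $\norm{Ja}_2=\norm a_2$ and $a\T Ja=\cos\frac{\pi}{k-1}\norm a_2^2$,
\[
x\T y=\frac{1+\lambda}2\norm y_2^2,\qquad\norm x_2\ge(1-\lambda)\norm a_2,\qquad\norm y_2\le\frac{\pi}{k-1}\norm a_2 .
\]
The limit thus exceeds $(k-1)(1-\lambda)/\pi$. By continuity, so does the factor for some $d_\mu>0$.

\section{Proof of Proposition \ref{prop:conv}}\label{app:conv}

With $x_t=(\theta_t,r_t)$, the iteration has the form $x_{t+1}=x_t+\alpha_t(b_t-A_tx_t)$. Here $A_t$ and $b_t$ are linear in $(e_t,e_t^0)$, with bounded coefficients that depend on $(s_t,a_t,s_{t+1})$.

\paragraph{Averages.} Since $d_\mu>0$, it suffices to treat the stationary behavior chain, extended to negative times. Let $\tilde F_t$ and $\tilde e_t$ be the traces started at time $-\infty$. They are stationary, and they are integrable because $\rho_t$ has mean one given $s_t$ and the past. For the same reason,
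\[
\E|\tilde F_t-F_t|=O(\beta^t),\qquad\E\norm{\tilde e_t-e_t}\le\gamma\lambda\,\E\norm{\tilde e_{t-1}-e_{t-1}}+O(\beta^t),
\]
and likewise for $e_t^0$. These expectations are summable, so the differences tend to zero almost surely. By the ergodic theorem, the time averages of $A_t$, $b_t$, $\norm{A_t}$ and $\norm{b_t}$ converge almost surely to finite limits. Call the first two $A$ and $b$.

\paragraph{The mean update.} We have $\E[\tilde F_t\,1\{s_t=s\}]=f(s)$. Let $\Psi$ be $\Phi$ with a row of ones appended. Expanding the traces shows that, for fixed $(\theta,r)$, the stationary mean of $D_t\,(e_t,e_t^0)$ is
\[
\Psi\,\mathrm{diag}(m)\sum_{i\ge0}(\gamma\lambda P)^i\big(R-r\one-(I-\gamma P)\Phi\T\theta\big)
=\Psi\,\mathrm{diag}(m)\Big(\Tl\Phi\T\theta-\Phi\T\theta-\frac{r\one}{1-\gamma\lambda}\Big).
\]
A zero of this expression gives a solution of \eqref{eq:fp}. Replace the coordinate $r$ by $r/(1-\gamma\lambda)+c\T\theta$, where $c\T=m\T(I-K)\Phi\T/m\T\one$. In the new coordinates,
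\[
A=\begin{pmatrix}\bar A&\Phi m\\ c\T\bar A&c\T\Phi m+\xi\,m\T\one/(1-\gamma\lambda)\end{pmatrix},\qquad
\bar A=\Phi\Big(\mathrm{diag}(m)-\frac{mm\T}{m\T\one}\Big)(I-K)\Phi\T .
\]
By \eqref{eq:radius}, $\theta\T\bar A\theta\ge(1-\omega)|\Phi\T\theta|_m^2>0$ for $\theta\neq0$. Only the last diagonal entry of $A$ depends on $\xi$. By the Schur complement criterion, $A+A\T$ is positive definite for all sufficiently large $\xi$.

\paragraph{Convergence.} We finish with a standard averaging argument for linear recursions (cf.\ \citealt{walk}). Shift the origin to $A^{-1}b$, so that $b=0$. Fix a small $h>0$, and split time into blocks at $t_i=\lceil\exp(ih/\alpha_0)\rceil$. Below, $C$ denotes constants that do not depend on $h$.

By summation by parts, the sums over the $i$th block satisfy $\sum\alpha_tA_t\to hA$ and $\sum\alpha_tb_t\to0$, and $\sum\alpha_t(\norm{A_t}+\norm{b_t})\le Ch$ for large $i$. Gronwall's inequality gives $\norm{x_t-x_{t_i}}\le Ch(1+\norm{x_{t_i}})$ within the block. Hence, for large $i$,
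\[
\norm{x_{t_{i+1}}-(I-hA)x_{t_i}}\le Ch^2(1+\norm{x_{t_i}}).
\]
For small $h$, positive definiteness gives $\norm{I-hA}\le1-h/C$. It follows that $\limsup_t\norm{x_t}\le Ch$, and letting $h\to0$ completes the proof.\qed

\end{document}
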